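# Active Bipartite Ranking with Smooth Posteriors: the Optimal Sampling Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active bipartite ranking with a $\beta$-Hölder posterior on $[0,1]^d$. With probability $1-\delta$, the learner must return a ranking whose ROC curve is uniformly within $\epsilon$ of the optimal one. Cheshire and Clémençon bound the expected sampling time by a quantity of order at least $H\log(H/\delta)$, where $H$ is a problem dependent complexity, and give a lower bound of order $H$ for $d=1$. We close this gap in every dimension. Our algorithm, `band-rank`, has expected sampling time of order $H+G\log(G/\delta)$, where $G\lesssim H^{3/(2+d/\beta)}$ involves neither the dimension nor the smoothness. This bound is locally minimax optimal, up to constant factors in the sampling time and in $\epsilon$. In particular, at fixed confidence a logarithmic factor can be necessary only if $d=\beta=1$, and in that case it sometimes is. For regular posteriors and $\beta<1$, we also find the exact leading constant when $\delta$, and then $\epsilon$, tends to zero.

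## 1 Introduction

A lender choosing which files to review first needs an ordering of cases by risk, and so does a clinic choosing which patients to call back. *Bipartite ranking* formalises this need. Given a feature $X$ and a label $Y\in\{0,1\}$, one seeks a score that orders the feature space as the posterior $\eta(x)=\mathbb P(Y=1\mid X=x)$ does, and judges the score by its ROC curve. Most of the theory concerns a sample fixed in advance (Clémençon and Vayatis, 2009; Clémençon and Robbiano, 2011).

In the active version of the problem, the learner chooses where to observe labels and when to stop. Cheshire, Laurent and Clémençon (2023) introduced it for piecewise constant posteriors. Cheshire and Clémençon (2025), cited below as CC, treated Hölder posteriors. Their algorithm refines a grid adaptively and keeps confidence intervals that are valid at all grid points simultaneously. The whole nonparametric cost is therefore multiplied by $\log(1/\delta)$ plus the logarithm of the grid size.

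The ROC criterion does not require every grid point to be right. Each point of the curve is an integral over many cells, so a small fraction of them may be misplaced. We determine how much this saves.

**Our contributions.** Theorem 1 replaces the main bound of CC by $H+G\log(G/\delta)$. The new bound is never of larger order, and the gain can be polynomial in $1/\epsilon$ when $\delta$ is small. Theorem 2 gives a matching lower bound in all dimensions, including the logarithmic terms. Theorem 3 gives the exact constant in the high confidence limit.

## 2 Background and Preliminaries

**Notation.** We write $\lambda$ for Lebesgue measure, $\|\cdot\|$ for the sup norm on $\mathbb R^d$, and $\mathrm{kl}$ for the Bernoulli relative entropy. The segment between $s$ and $t$, in either order, is $[s,t]$, and $[t\pm z]=[t-z,t+z]$. Set
$$\gamma=d/\beta,\qquad z_j=2^{-j},\qquad v(t)=t(1-t),\qquad I(t,z)=\frac{v(t)+z}{z^2}.$$
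The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(d,\beta)$.

**Bipartite ranking.** The feature $X$ is uniform on $[0,1]^d$. Let $p=\int\eta$ and let $\nu$ be the law of $\eta(X)$. A *cut* of a scoring function $S$ is a function $\varphi=\mathbf 1\{S>u\}+\theta\mathbf 1\{S=u\}$ with $\theta\in[0,1]$. The ROC curve of $S$ is the broken line formed by the points $\big(\int\varphi(1-\eta)/(1-p),\ \int\varphi\eta/p\big)$. The regret of $S$ is
$$d_\infty(S,\eta)=\sup_{0<\alpha<1}\{\mathrm{ROC}(\eta,\alpha)-\mathrm{ROC}(S,\alpha)\}.$$

**Assumptions on the posterior.** The exponent $\beta\in(0,1]$ is known. The class $\mathcal B$ consists of all $\eta:[0,1]^d\to[0,1]$ with $0<p<1$ and
$$|\eta(x)-\eta(y)|\le\|x-y\|^\beta .$$
Up to the normalisation of the constant, this is the assumption of CC. For $\beta>1$ it would force $\eta$ to be constant. We write $\mathcal B_{1/2}$ for the members of $\mathcal B$ with Hölder constant at most $1/2$.

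**Policies and fixed confidence regime.** A policy chooses points $x_1,x_2,\dots$ sequentially and observes a fresh $\mathrm{Ber}(\eta(x_n))$ label at each. At a stopping time $\tau$ it returns a scoring function $S$. It is PAC$(\epsilon,\delta)$ if
$$\mathbb P_\eta\big(\tau<\infty,\ d_\infty(S,\eta)>\epsilon\big)\le\delta\qquad\text{for all }\eta\in\mathcal B .$$
On any problem with finite expected sampling time, this is the requirement of CC. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/8$.

**Problem complexity.** For $a\in(0,1]$ and $t\in[0,1]$, call $z>0$ *admissible* if $z\,\nu([t\pm z])\ge a\max(1-t,z)$. Let $D_a(t)$ be the infimum of the admissible $z$. The gap at $x$ is $\Delta_\epsilon(x)=D_{\epsilon p}(\eta(x))$. The gap used by CC is exactly $\Delta_\epsilon\wedge(1-\eta)$. Define
$$H_\epsilon=\int\frac{v(\eta)+\Delta_\epsilon}{\Delta_\epsilon^{2+\gamma}}\,dx,\qquad G_\epsilon=\frac1{\epsilon p}\int\frac{\eta+\Delta_\epsilon}{\Delta_\epsilon}\,dx,\qquad T_\epsilon(\delta)=H_\epsilon+G_\epsilon\log\frac{G_\epsilon}{\delta}.$$
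These quantities are nonincreasing in $\epsilon$. They are finite if $\lambda(\eta=1)<\epsilon p$, and we set them to $+\infty$ otherwise.

To interpret them, divide the range of $\eta$ into bands of width $\Delta_\epsilon$. Then $H_\epsilon$ is the cost of estimating one mean in each spatial cell of side $\Delta_\epsilon^{1/\beta}$, while $G_\epsilon$ is the cost of estimating one mean in each band (Lemma 4).

If $\eta\le1-\kappa$, rescaling $\epsilon$ by a constant changes these quantities by at most a factor depending on that constant and $\kappa$. Indeed, for $C\ge1$ and $t\le1-\kappa$, either $CD_a(t)$ is admissible for $Ca$ or it exceeds $\kappa$. Hence $D_{Ca}(t)\le CD_a(t)/\kappa$.

### 2.1 Related literature

**Comparison to the discrete setting.** For top-$K$ selection under an averaged loss, Zhou, Chen and Li (2014) showed that $\log(1/\delta)$ need not multiply the full cost. Chen, Chen, Zhang and Zhou (2017) gave gap dependent bounds for that problem. Ranking involves all thresholds at once, each at its own unknown precision.

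We borrow three devices from best arm identification. Chen and Li (2015) test the fraction of arms in a range by random sampling, and interleave independent runs to control an expectation. Karnin (2016) separates proposing an answer from verifying it.

For finitely many arms, exact constants as $\delta\to0$ are known in max-min form (Garivier and Kaufmann, 2016; Degenne and Koolen, 2019; Poiani, Bernasconi and Celli, 2025). Theorem 3 solves a game of this type over a Hölder class. Its lower bound follows Degenne and Koolen in using a random alternative.

**Comparison to nonparametric active learning.** Dyadic refinement near a single level of $\eta$ is standard in active classification (Minsker, 2012; Locatelli, Carpentier and Kpotufe, 2017). Those analyses take a union bound over cells and are tight up to logarithms.

**Novelty of our results in comparison to CC.** To our knowledge, Theorem 1 of CC is the best published bound for this problem. With $\Delta$ denoting their gap, it is of order
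$$\int H(x)\log\frac{CH(x)}{\delta}\,dx,\qquad H(x)=\frac{\Delta(x)^{-\gamma}}{\mathrm{kl}(\eta(x)-\Delta(x),\eta(x)+\Delta(x))}.$$
The divergence is of order $1/I(\eta,\Delta)$ when $\Delta\le\frac12\min(\eta,1-\eta)$. Elsewhere it can be infinite or undefined, and we read it as $1/I(\eta,\Delta)$ there too.

Since $\Delta_{c\epsilon}\ge c\Delta$ for $c\le1$, we have $H_{c\epsilon}\lesssim\int H(x)\,dx$. Lemma 5 gives $G_{c\epsilon}\lesssim H_{c\epsilon}$. By Jensen's inequality, $T_{c\epsilon}(\delta)$ is thus at most a constant times their bound on every problem. The table gives three examples.

| Posterior | Bound of CC | Optimal order (Theorems 1 and 2) |
|---|---|---|
| $\frac12$ | $\epsilon^{-2-\gamma}\log\frac1{\epsilon\delta}$ | $\epsilon^{-2-\gamma}+\epsilon^{-2}\log\frac1\delta$ |
| $\frac14+\frac{x_1}2$, $\gamma>1$ | $\epsilon^{-1-\gamma/2}\log\frac1{\epsilon\delta}$ | $\epsilon^{-1-\gamma/2}+\epsilon^{-3/2}\log\frac1\delta$ |
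| $\frac14+\frac{x_1}2$, $\gamma=1$ | $\epsilon^{-3/2}\log\frac1{\epsilon\delta}$ | $\epsilon^{-3/2}\log\frac1{\epsilon\delta}$ |

The lower bound of CC is stated for $d=1$ and does not grow as $\delta\to0$.

## 3 Main Theoretical Results

### 3.1 The `band-rank` algorithm

A *resolution* is a $1$-Lipschitz function $R:[0,1]\to(0,1]$. It specifies the precision sought at each level. Given $R$ and $a$, define
$$g=\frac1R,\qquad \rho(s,t)=\int_{[s,t]}g,\qquad w(t)=1-t+R(1),\qquad m=\frac{aw}R,\qquad \tilde R(t)=\inf_{J\ni t}\frac{|J|}{\int_Jg},$$
where $J$ ranges over the nondegenerate subintervals of $[0,1]$. Thus $\rho$ counts the bands between two levels, and $m$ is the mass a band is allowed to carry. The function $1/\tilde R$ is the Hardy–Littlewood maximal function of $g$.

The routine $\mathrm{Est}(x,z,\ell)$ samples the point $x$ repeatedly. It returns the empirical mean $\hat\mu_n$ at the first $n\in\{1,2,4,\dots\}$ for which $n\ge16\ell I(\hat\mu_n,z)$.

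A **trial** with parameter $\delta'$ has four steps. The numerical constants $A,C_1,C_2\ge1$ are fixed in the proofs, and $\ell_0=5+\gamma$.

**Step 1 (proportion).** Query uniform points until $\lceil A\log(1/\delta')\rceil$ labels equal $1$. Let $\hat p$ be the observed frequency, and set $a=\epsilon\hat p/(2C_2)$.

**Step 2 (resolution).** For a closed dyadic interval $J\subset[0,1]$, put $w_J=1-\min J$ and $m_J=aw_J/|J|$. Declare $[0,1]$ *heavy*. Round $j=1,2,\dots$ tests the two halves of every heavy interval of length $z_{j-1}$, as follows.

For each $W\in\{z_j,2z_j,\dots,1\}$, form the group of tested intervals with $W/2<w_J\le W$, and let $U$ be their union. If the group is nonempty:

1. Draw $\lceil Ajz_j/(aW)\rceil$ uniform points.
2. For each point $x$, compute $t_i=\mathrm{Est}(x,z_i,9+j-i)$ for $i=0,\dots,j$. Abandon $x$ as soon as $\mathrm{dist}(t_i,U)>z_i$.
3. A point that is not abandoned votes for every $J$ in the group with $\mathrm{dist}(t_j,J)\le z_j$.
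4. Declare $J$ heavy if at least a fraction $m_J/48$ of the points drawn vote for it.

When a round finds no heavy interval, set
$$R(t)=\tfrac13\min_{J\text{ heavy}}\{|J|+\mathrm{dist}(t,J)\}.$$

**Step 3 (scoring).** Let $\Gamma$ be the grid $u_0=0$, $u_{k+1}=\min(1,u_k+R(u_k)/4)$, and put $L=\log((|\Gamma|+1)/\delta')$. The cells of generation $j\ge0$ are the dyadic cubes of side $2^{-\lceil j/\beta\rceil}$. Initially the cell $[0,1]^d$ is open. Process the open cells in order of generation. For a cell $Q$ of generation $j$ with centre $x_Q$:

1. Compute a *proposal* $t=\mathrm{Est}(x_Q,z_j,\ell_0)$.
2. If $6z_j\le\tilde R(t)$, attempt a *confirmation*. Draw $\lceil24\ell I(t,z_j)\rceil$ fresh labels at $x_Q$, where
$$\ell=\ell_0+\frac{L\,\lambda(Q)\,z_j}{a\,w(t)}.$$
If their mean is within $2z_j$ of $t$, close $Q$ and set $\hat\eta=t$ on $Q$.
3. If $Q$ has not been closed, replace it by its subcells of generation $j+1$, all open.

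**Step 4 (audit).** Once every cell is closed, return $S=\hat\eta$ if
$$\lambda\{x:\rho(\hat\eta(x),u)\le2\}\le C_1m(u)\qquad\text{for all }u\in[0,1].$$
Otherwise the trial returns nothing.

The algorithm `band-rank` runs independent trials $i=1,2,\dots$ with parameters $\delta_i=2^{-i}\delta/50$. Trial $i$ makes its queries in the time slots that are odd multiples of $2^{i-1}$. The algorithm outputs the first scoring function returned.

### 3.2 Theoretical guarantees for `band-rank`

**Theorem 1.** *The algorithm `band-rank` is PAC$(\epsilon,\delta)$, and for every $\eta\in\mathcal B$,*
$$\mathbb E_\eta[\tau]\le C\Big(H_{c\epsilon}+G_{c\epsilon}\log\frac{G_{c\epsilon}}\delta\Big).$$
*If $(d,\beta)\ne(1,1)$, then $\mathbb E_\eta[\tau]\le C\big(H_{c\epsilon}+G_{c\epsilon}\log(1/\delta)\big)$.*

### 3.3 Sketch proof of Theorem 1

**Proving `band-rank` is PAC$(\epsilon,\delta)$.** If a band contains $N$ cells, each is confirmed with $\ell$ of order $1+L/N$, so the cells share the cost of confidence. The condition $6z_j\le\tilde R(t)$ makes the probability of an error exponentially small in the number of bands the error crosses. A supermartingale then bounds the total loss at each threshold (Lemma 6). The same inequality shows that the audit detects a resolution that is too coarse. Step 2 therefore needs only constant confidence.

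**Upper bounding the expected sampling time.** With constant probability, Step 2 returns a resolution that lies below $D_a$ and above a constant multiple of $\tilde D_{ca}$. The latter may be much smaller than $D_a$ at some levels. However, the cost is a sum of weighted integrals of powers of $1/R$, and the maximal operator is bounded in each of the corresponding norms. Appendices A–C give the full proof.

### 3.4 Lower bound

**Theorem 2.** *There are $C_0,\epsilon_0>0$, depending only on $(d,\beta)$, such that the following holds for $\epsilon\le\epsilon_0$ and $\eta\in\mathcal B_{1/2}$. All gaps and complexities below are those of $\eta$.*

*(i) Every PAC$(\epsilon,\delta)$ policy satisfies $\mathbb E_\eta[\tau]\ge c\,G_{C_0\epsilon}\log(1/\delta)$.*

*(ii) There is a finite set $\mathcal N\subset\mathcal B$, whose members satisfy $|\eta'-\eta|\le\Delta_{C_0\epsilon}/4$ pointwise, such that*
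$$c\,T_{C_0\epsilon}(\delta)\ \le\ \inf_{\pi\ \mathrm{PAC}(\epsilon,\delta)}\ \max_{\eta'\in\mathcal N}\mathbb E_{\eta',\pi}[\tau]\ \le\ C\,T_{c\epsilon}(\delta).$$
*The upper bound is attained by `band-rank`.*

The proof is in Appendix D. If $\eta$ is bounded away from $1$, both sides of (ii) are of order $T_\epsilon(\delta)$.

### 3.5 The exact constant at high confidence

**Theorem 3.** *Let $\beta<1$. Call $\eta\in\mathcal B_{1/2}$ regular if it is Lipschitz, takes values in $(0,1)$, and $\eta(X)$ has a Riemann integrable density $f$. Set*
$$K(\eta)=\frac{3}{4p^{3/2}}\int_0^1\frac{t}{\sqrt{1-t}}\,f(t)^{3/2}\,dt .$$
*Every family of PAC$(\epsilon,\delta)$ policies satisfies, at every regular $\eta$,*
$$\liminf_{\epsilon\to0}\ \liminf_{\delta\to0}\ \frac{\epsilon^{3/2}\,\mathbb E_\eta[\tau]}{\log(1/\delta)}\ \ge\ K(\eta).$$
*There is a single family for which the corresponding iterated upper limit equals $K(\eta)$ at every regular $\eta$.*

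The proof is in Appendix E. The scores used to attain the constant perturb $\eta$ deliberately, by a uniform amount of order $\sqrt\epsilon$. This hedges against the posteriors that the data cannot exclude.

## 4 Discussion and Perspectives

**Scope of optimality.** The term $G\log(1/\delta)$ is necessary at $\eta$ itself. For $H$ and $G\log G$ we prove necessity in the local minimax sense. We have not optimised the constants in Theorem 1, and we report no experiments.

**Exact constants.** The alternatives used for Theorem 3 oscillate too quickly to be Lipschitz. We leave open the constant for $\beta=1$, and the constant in front of $H$ at fixed $\delta$.

## A Preliminary results

The first lemma is a dual form of an identity of Clémençon and Vayatis (2009). Put
$$\Lambda_u(\varphi)=\int(\eta-u)_+(1-\varphi)+(u-\eta)_+\varphi .$$

**Lemma 1.** *With the supremum taken over cuts of $S$ whose false positive rate lies in $(0,1)$,*
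$$d_\infty(S,\eta)=\sup_\varphi\ \min_{0\le u<1}\frac{\Lambda_u(\varphi)}{p(1-u)}.\tag{1}$$
*In particular, let $M,h>0$, and suppose that a cut satisfies $\int_{\{\eta\le l\}}\varphi\ge M$ and $\int_{\{l+h\le\eta<1\}}(1-\varphi)\ge M$. Then*
$$d_\infty(S,\eta)\ge\frac{Mh}{p(1-l)}.\tag{2}$$

*Proof.* We have $\Lambda_u(\varphi)=\int(\eta-u)_+-(1-u)\int\varphi\eta+u\int\varphi(1-\eta)$. Let $\varphi^*$ be a cut of $\eta$ with the same false positive rate as $\varphi$. Then
$$\Lambda_u(\varphi)-\Lambda_u(\varphi^*)=(1-u)\int(\varphi^*-\varphi)\eta .$$
Moreover $\Lambda_u(\varphi^*)\ge0$, with equality at the threshold of $\varphi^*$, which is below $1$. Vertical segments in the curve of $S$ do not affect the supremum, since the optimal curve is continuous on $(0,1)$. This proves (1). For (2), use $\Lambda_u(\varphi)\ge M\{(l+h-u)_++(u-l)_+\}$ and consider $u\le l$ and $u>l$ separately. ∎

We use Chernoff's bound in the form $\mathbb P(n\,\mathrm{kl}(\hat\mu_n,s)\ge y)\le2e^{-y}$, where $s$ is the true mean. Since $\mathrm{kl}(t,s)=\int_s^t(t-y)\,dy/v(y)$ and $v$ is $1$-Lipschitz,
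$$|t-s|=rz,\ r\ge1\quad\Longrightarrow\quad\mathrm{kl}(t,s)\ge\frac r{2\min\{I(s,z),I(t,z)\}}.\tag{3}$$

**Lemma 2.** *Let $s=\eta(x)$, $z\le1$ and $\ell\ge1$. The output $t$ of $\mathrm{Est}(x,z,\ell)$ satisfies $\mathbb P(|t-s|\ge rz)\le e^{-\ell r}$ for all $r\ge1$. The expected number of queries is $\lesssim\ell I(s,z)$.*

*Proof.* Write $n=16q\ell I(s,z)$. Suppose the routine stops at $n$ with $|t-s|=r'z\ge rz$. By (3) and the stopping rule, $n\,\mathrm{kl}(t,s)\ge8\ell r'\max(q,1)$.

If $q<1$, then $v(s)+z\ge(v(t)+z)/q$, so $r'\ge\max(1,1/q-1)\ge1/(2q)$. In all cases, therefore, $n\,\mathrm{kl}(t,s)\ge2\ell r+2\max(q,1/q)$. Summing Chernoff's bound over dyadic $n$ gives at most $4e^{-2\ell r}\sum_{i\ge0}e^{-2^{i+1}}\le e^{-\ell r}$.

If the stopping rule fails at an $n$ with $q\ge2$, then $v(\hat\mu_n)+z>2(v(s)+z)$, so $|\hat\mu_n-s|\ge z$. By (3) this has probability at most $2e^{-8q}$, which proves the cost bound. ∎

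For a resolution $R$ we have $\max(1-t,R)\le w\le2(1-t)+R$. With $\rho=\rho(s,t)$, the Lipschitz property gives
$$\frac{R(t)}{R(s)},\ \frac{w(t)}{w(s)}\in[e^{-\rho},e^\rho],\qquad 1-e^{-\rho}\le\frac{|s-t|}{R(s)}\le e^\rho-1.\tag{4}$$
Let $B(t)=[t\pm R(t)/2]\cap[0,1]$, and define
$$\mathrm{load}(R)=\sup_t\frac{\nu(B(t))}{m(t)}<\infty .$$

If $z$ is admissible at $t$, then $z+y$ is admissible at $t\pm y$. Also $z=1$ is always admissible. Hence $D_a$ is a resolution whenever $\nu(\{1\})<a$. If $R\le D_a$, then $R/2$ is not admissible, so $\mathrm{load}(R)\le2$. Finally, put
$$\mathsf G(R)=\int_0^1(vg^3+g^2)\,dt,\qquad\mathsf H(R)=a\int_0^1(vg+1)\big((1-t)g+1\big)g^{2+\gamma}\,dt .$$

**Lemma 3.** *Let $R$ be a resolution.*

*(a) If $F\ge0$ and $F(s)\lesssim F(t)$ whenever $s\in B(t)$, then $\int F\,d\nu\lesssim\mathrm{load}(R)\int Fmg\,dt$. In particular,*
$$\int e^{-9\rho(s,u)}\,d\nu(s)\lesssim\mathrm{load}(R)\,m(u).\tag{5}$$

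*(b) We have $\min R\le\tilde R\le R$ and $|s-t|\ge\tilde R(t)\rho(s,t)$. If $s\in B(t)$, then $\tilde R(s)\ge\tilde R(t)/4$. For all $s,t$, we have $\tilde R(t)\le4(\tilde R(s)+|s-t|)$.*

*(c) We have $\mathsf G(\tilde R)\lesssim\mathsf G(R)$ and $\mathsf H(\tilde R)\lesssim\mathsf H(R)$. If $\mathrm{load}(R)\le2$, then*
$$\int\frac{v+R}{\tilde R^{2+\gamma}}\,d\nu\lesssim\mathsf H(R),\qquad\int\frac{v+R}{aw\tilde R}\,d\nu\lesssim\mathsf G(R),\qquad\int\frac R{aw\tilde R}\,d\nu\lesssim\int g^2\,dt.\tag{6}$$

*Proof.* (a) If $|t-s|\le R(s)/3$, then $s\in B(t)$. So $\int\mathbf 1\{s\in B(t)\}g(t)\,dt\ge1/4$ for every $s$, and Fubini's theorem gives the claim. For (5), use $m(t)\le e^{2\rho(t,u)}m(u)$.

(b) The first two claims follow from the definition. Let $s\in B(t)$ and $J\ni s$. If $|J|\ge R(t)/4$, extending $J$ to contain $t$ at most triples its length. Otherwise $g\le4g(t)$ on $J$. Thus $\tilde R(s)\ge\tilde R(t)/4$. If $s\notin B(t)$, then $\tilde R(t)\le R(t)\le2|s-t|$.

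(c) By Muckenhoupt (1972), the maximal operator on an interval is bounded on $L^q$ with any $A_q$ weight, for $q>1$. On $[0,1]$ this includes the weights $t^b(1-t)^{b'}$ with $0\le b,b'<q-1$. Apply the theorem to both terms of $\mathsf G$, and to each term of the expanded integrand of $\mathsf H/a$:
$$t(1-t)^2g^{4+\gamma}+t(1-t)g^{3+\gamma}+(1-t)g^{3+\gamma}+g^{2+\gamma}.$$
By (a) and (b), the integrals in (6) are at most constants times $\mathsf H(\tilde R)$, $\mathsf G(\tilde R)$ and $\int\tilde R^{-2}$ respectively. This proves (6). ∎

In the next two lemmas, $\nu(\{1\})<a$ and the resolution is $D=D_a$. We write $H,G$ for the complexities with $\epsilon p$ replaced by $a$.

**Lemma 4.** *There are finitely many levels $t_k$ with the following properties, where $D_k=D(t_k)$, $m_k=m(t_k)$, $I_k=I(t_k,D_k)$ and $N_k=m_kD_k^{-\gamma}$.*

*(a) For $k\ne l$, $|t_k-t_l|\ge8\max(D_k,D_l)$. Also $D\ge D_k/2$ on $[t_k\pm3D_k]\cap[0,1]$.*

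*(b) $m_k/3\le\nu([t_k\pm D_k])\le\nu([t_k\pm3D_k])\lesssim m_k$.*

*(c) $G\asymp\mathsf G(D)\asymp\sum_kI_k$ and $H\asymp\mathsf H(D)\asymp\sum_kN_kI_k$.*

*Proof.* Say that $t_l$ *blocks* $t$ if $|t-t_l|<8D(t)$. Successively choose $t_k$ to minimise $D$ over the compact set of unblocked levels. The $D_k$ are nondecreasing, which gives the separation in (a). The process ends because $\min D>0$.

If $|s-t_k|\le3D_k$ and $D(s)<D_k/2$, then an earlier $t_l$ blocks $s$. This gives $|t_k-t_l|<7D_k$, a contradiction. So (a) holds. Part (b) follows from the admissibility of $D_k$, and from (a) and (5).

On $[t_k\pm D_k]$ we have $D\asymp D_k$. By (b), these disjoint intervals give $\sum I_k\lesssim G$ and $\sum N_kI_k\lesssim H$. Lemma 3(a) gives $G\lesssim\mathsf G(D)$ and $H\lesssim\mathsf H(D)$. In both steps we use $(t+D)w\asymp v+D$.

Finally, if $t$ is first blocked by $t_k$ and $y=|t-t_k|$, then $D(t)\ge\max(D_k,y/8)$. Such levels contribute to $\mathsf G(D)$ and $\mathsf H(D)$ at most constants times
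$$\int_0^\infty\frac{v(t_k)+D_k+y}{(D_k+y)^3}\,dy\lesssim I_k,\qquad a\int_0^\infty\frac{(v(t_k)+D_k+y)(w(t_k)+y)}{(D_k+y)^{4+\gamma}}\,dy\lesssim N_kI_k .\qquad∎$$

**Lemma 5.** *We have $G\lesssim H^{3/(2+\gamma)}$, $\ 1/a\lesssim H^{2/3}$, and $\ 1/\min D\lesssim\int g^2\lesssim\min(G,H^{5/6})$.*

*Proof.* Let $H'\le H$ be the value of $H$ with $\gamma$ replaced by $1$, and let $Z=H'/a\ge1$. Lemma 4 holds for this exponent too, so $\int(t(1-t)^2g^5+g^3)\lesssim Z$. Hölder's inequality gives
$$\int vg^3\lesssim Z^{3/5},\qquad\int(1-t)g^2\lesssim Z^{2/5},\qquad\int g\lesssim Z^{1/3}.$$
Splitting $[0,1]$ at $1-\theta$, with $\theta=Z^{-1/2}$, it also gives
$$\int g^2\lesssim Z^{2/5}\Big(\int_0^{1-\theta}t^{-2/3}(1-t)^{-4/3}dt\Big)^{3/5}+\theta^{1/3}Z^{2/3}\lesssim Z^{1/2}.$$
Lemma 3(a) with $F=1$ yields $1\lesssim a\int((1-t)g^2+g)\lesssim aZ^{2/5}$. Hence $Z^{3/5}\lesssim H'$. It follows that $G\lesssim H'$, $1/a\lesssim H'^{2/3}$ and $\int g^2\lesssim H'^{5/6}$.

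Write $I=I(t,D(t))$. Since $Ig\le2g^3$, we have $Ig^\gamma\gtrsim(Ig)^{(2+\gamma)/3}$. Jensen's inequality under $\nu$ then gives $H\gtrsim H'^{(2+\gamma)/3}$. The two remaining bounds hold because $D$ is Lipschitz and $\int g^2\le\mathsf G(D)$. ∎

## B Proof that `band-rank` is PAC$(\epsilon,\delta)$

Condition on Steps 1 and 2 of a trial, so that $a$ and $R$ are fixed. We assume nothing about their accuracy.

**Lemma 6.** *Let $\psi$ and $\Psi$ be measurable and nonnegative, with*
$$\psi(s,t)\le\frac{|s-t|}{aw(t)}\mathbf 1\{\rho(s,t)\ge1\},\qquad\psi(s,t)e^{-10\rho(s,t)}\le\Psi(s).$$
*The probability that Step 3 ends with $\int\psi(\eta,\hat\eta)\,dx>1+\int\Psi\,d\nu$ is at most $e^{-L}$.*

*Proof.* Consider a confirmation on a cell $Q$, with precision $z=z_j$ and proposal $t$. Put
$$r(x)=\frac{|\eta(x)-t|}z,\qquad r_Q=\sup_Qr,\qquad y_Q=L\int_Q\psi(\eta,t)\,dx .$$
The choice of $\ell$ gives $y_Q\le\ell r_Q$. Since $6z\le\tilde R(t)$, Lemma 3(b) gives $r(x)\ge6\rho(\eta(x),t)$.

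If $y_Q>0$, then $r_Q\ge6$. Closing $Q$ then requires a sample mean $\hat\mu$ with $|\hat\mu-\eta(x_Q)|\ge(r_Q-3)z\ge r_Qz/2$ and $I(\hat\mu,z)\le3I(t,z)$. By (3), this has conditional probability at most $2e^{-2\ell r_Q}$. Thus, given the past and the proposal,
$$\mathbb E\,e^{y_Q\mathbf 1\{Q\text{ closed}\}}\le1+2y_Qe^{y_Q-2\ell r_Q}\le\exp\big(2y_Qe^{-\ell_0r_Q}\big).$$
By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-L}$,
$$\sum_{Q\text{ closed}}y_Q\le L+\sum_{Q}2y_Qe^{-\ell_0r_Q},\tag{7}$$
where the last sum is over all attempted confirmations.

We bound that sum deterministically. Fix $x$, let $s=\eta(x)$, and consider a confirmation on a cell containing $x$ with $\rho(s,t)\ge1$.

- If $z\ge R(s)$, then $R(t)\ge z$ and (4) give $r(x)\ge\rho(s,t)\ge\log(z/R(s))$.
- If $z<R(s)$, then (4) gives $r(x)\ge R(s)/(2z)\ge\log(R(s)/z)$.

Since $\ell_0\ge6$, in both cases
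$$e^{-\ell_0r_Q}\le e^{-30\rho(s,t)}\min\{z/R(s),R(s)/z\}.$$
These minima sum to at most $4$ over the generations, and $8e^{-20}<1$. The last sum in (7) is therefore at most $L\int\Psi\,d\nu$. Dividing by $L$ finishes the proof. ∎

**Proposition 7.** *For suitable $C_1,C_2$, the following hold with probability at least $1-\delta'$.*

*(a) If $\mathrm{load}(R)\le2$ and Step 3 ends, the audit passes.*

*(b) If the audit passes, then $d_\infty(\hat\eta,\eta)\le C_2a/p$.*

*Proof.* For fixed $s$, the ratio $|s-y|/w(y)$ increases as $y$ moves away from $s$ in either direction. We use this to apply Lemma 6 to $|\Gamma|+1$ functions. The total failure probability is at most $\delta'$.

For $u\in\Gamma$, take
$$\psi(s,t)=\frac{|s-u|}{aw(u)}\mathbf 1\{u\in[s,t],\ \rho(s,t)\ge1\},\qquad\Psi(s)=\frac{e^{-9\rho(s,u)}}{m(u)}.$$
Inequality (5) bounds $\int\Psi\,d\nu$. It also bounds the contribution of the points with $u\in[\eta,\hat\eta]$ and $\rho(\eta,\hat\eta)<1$, since these have $\rho(\eta,u)<1$. We obtain
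$$E_u:=\int|\eta-u|\,\mathbf 1\{u\in[\eta,\hat\eta]\}\,dx\lesssim(1+\mathrm{load}(R))\,aw(u).\tag{8}$$

Next, fix $u^*$ with $\nu(B(u^*))\ge\mathrm{load}(R)m(u^*)/2$. If $s\in B(u^*)$ and $\rho(s,t)\ge1$, monotonicity and (4) give
$$\frac{|s-t|}{aw(t)}\ge\frac1{2e\,m(s)}\ge\frac1{22\,m(u^*)}.$$
Take for $\psi$ the indicator of these two conditions divided by $22m(u^*)$. Lemma 6 gives
$$\lambda\{\eta\in B(u^*),\ \rho(\eta,\hat\eta)\ge1\}\le22m(u^*)+e^{-10}\nu(B(u^*)).\tag{9}$$

(a) Fix $u\in[0,1]$. By (5), the set $\{\rho(\eta,u)\le5\}$ has mass $\lesssim m(u)$. Consider the points with $\eta<u$, $\rho(\eta,u)>5$ and $\rho(\hat\eta,u)\le2$. If there are any, there is a $u'\in\Gamma$ below $u$ with $2\le\rho(u',u)\le3$, because consecutive grid points are at $\rho$-distance below $1$.

Each such point has $u'\in[\eta,\hat\eta]$ and $|\eta-u'|\ge R(u')/2$. Their mass is thus at most $2E_{u'}/R(u')\lesssim m(u)$. The side $\eta>u$ is handled identically. This fixes $C_1$.

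(b) By (9), $\lambda\{\rho(\hat\eta,u^*)\le2\}\ge\nu(B(u^*))/2-22m(u^*)$. Passing the audit therefore implies $\mathrm{load}(R)\le4(C_1+22)$.

Let $u^\circ$ be the largest grid point not exceeding $1-R(1)/8$. Then $1-u^\circ<R(1)/8+R(u^\circ)/4$, which implies $u^\circ\in B(1)$. Let $\varphi$ be a cut of $\hat\eta$ with threshold $\theta\in[0,1]$.

If $\theta\ge u^\circ$, take $u=u^\circ$. Then
$$\Lambda_u(\varphi)\le E_u+(1-u)\,\nu(B(1)),\qquad\text{and }m(1)=a.$$
Otherwise take consecutive grid points $u\le\theta<u'$. For $\eta>u+R(u)/2$ we have $\eta-u\le2(\eta-u')$, so
$$\Lambda_u(\varphi)\le E_u+2E_{u'}+\tfrac12R(u)\,\nu(B(u)).$$
In both cases $w(u)\le9(1-u)$, so (8) gives $\Lambda_u(\varphi)\lesssim a(1-u)$. Now apply (1). ∎

For $A$ large, the multiplicative Chernoff bound gives $\hat p\in[p/2,2p]$ with probability at least $1-\delta'$. On this event $C_2a/p\le\epsilon$. A trial thus returns a score of regret above $\epsilon$ with probability at most $2\delta'$. Since $\sum_i2\delta_i\le\delta$, the algorithm is PAC$(\epsilon,\delta)$.

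## C Proof of expected sampling time for `band-rank`

Condition on $a$. Let $c_1$ be a small constant, fixed below. In this appendix, $D=D_{c_1a}$ and $H,G$ are the associated complexities, assumed finite.

**Proposition 8.** *There is an event of probability at least $49/50$ on which Step 2 ends with $\tilde D/12\le R\le D_a$. The expected cost of Step 2, restricted to this event, is $\lesssim H+G\log(2G)$.*

*Proof.* In this proof, $g$, $\rho$ and $w$ refer to the resolution $D$.

*Accuracy.* Let $J$ be tested in round $j$, and write $z=z_j$. Let $q_J$ be the conditional probability that a drawn point votes for $J$. By Lemma 2,
$$\tfrac12\nu(J)\le q_J\lesssim\int e^{-9\,\mathrm{dist}(s,J)/z}\,d\nu(s).\tag{10}$$
The number $n$ of points drawn satisfies $nm_J\ge Aj/2$, and at most $2^j$ intervals are tested. For $A$ large, Chernoff's bound gives an event of probability at least $49/50$ on which, for every tested $J$,
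$$q_J\ge m_J/24\ \Longrightarrow\ J\text{ is heavy}\ \Longrightarrow\ q_J\ge m_J/96 .$$
We work on this event.

Suppose $\tilde D(t)\ge z$ for some $t\in J$. Then $\rho(s,t)\le1+\mathrm{dist}(s,J)/z$ for all $s$. By (5) and (10), $q_J\lesssim c_1aw(t)/D(t)\le3c_1m_J$. For $c_1$ small, $J$ is then not heavy. Hence $\tilde D\le|J|$ on every heavy $J$. It follows that Step 2 ends, and Lemma 3(b) gives $R\ge\tilde D/12$.

For the other bound, fix $t$ and a dyadic $z\in[D_a(t),2D_a(t))$. At most three dyadic intervals of length $z$ cover $[t\pm D_a(t)]\cap[0,1]$. Each has $w_J\le4\max(1-t,D_a(t))$. By admissibility, one of them has $\nu(J)\ge m_J/12$.

Passing to a parent does not increase $m_J$, so every ancestor of $J$ satisfies the same inequality. By (10), all of them are heavy, and so is $J$. Hence $R(t)\le(z+D_a(t))/3\le D_a(t)$.

*Cost of one point.* By Lemma 5, the number of rounds is at most some deterministic $\bar j\lesssim\log(2G)\lesssim\log(2H)$. Consider a group $(j,W)$, given that all tests in earlier rounds were accurate, and write $z=z_j$. Then $\tilde D\le2z$ on $U$. A heavy interval has $m_J\le48$, so a tested one has $m_J\le96$. The group therefore draws $\lesssim\bar jz/(aW)$ points.

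For a point with $\eta(x)=s$, put $y=z+\mathrm{dist}(s,U)$. Lemma 3(b) gives $\tilde D(s)\le8y$. By Lemma 2 and a geometric sum, the stages with $z_i\ge y/8$ have total expected cost $\lesssim\log(2y/z)I(s,y)$.

Reaching a stage with $z_i<y/8$ requires $|t_{i-1}-s|\ge y/2$, which has probability at most $e^{-2y/z_i}$. That stage has expected cost $\lesssim\log(2y/z)(y/z_i)^2I(s,y)$. Summing over stages, the expected cost of the group is at most a constant times
$$\int\frac{\bar jz}{aW}\,\log\frac{2y}z\ I(s,y)\,d\nu(s).$$

*Summing over groups.* Fix $s$ and let $\omega=1-s+\tilde D(s)$. Levels $t\in U$ satisfy $W/2-z\le1-t\le W$.

If $y\ge W/8$, then $\omega\lesssim y$ and $I(s,y)\lesssim1/\omega$. There are $\lesssim\bar j^2$ groups, so those of this kind contribute $\lesssim\bar j^4/(a\omega)$.

If $y<W/8$, then $3W/8\le1-s\le9W/8$ and $\omega\lesssim W$. Only boundedly many $W$ qualify. For each of them the integrand is
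$$\lesssim\frac{\bar j}{a\omega}\Big(\frac{v(s)\,z^{1/2}}{(z+\tilde D(s))^{3/2}}+1\Big).$$
Sum over $j$, and use $v/\omega\le s\lesssim(v+D)/w$ and $1/\omega\lesssim D/(w\tilde D)$. The total over all groups is
$$\lesssim\bar j\,\frac{v+D}{aw\tilde D}+\bar j^4\frac D{aw\tilde D}.$$
By (6) and Lemmas 4 and 5, its integral against $\nu$ is $\lesssim\bar jG+\bar j^4H^{5/6}\lesssim G\log(2G)+H$. ∎

**Proposition 9.** *If $R\le D_a$, the expected cost of Step 3 is $\lesssim\mathsf H(R)+L\,\mathsf G(R)$.*

*Proof.* Spread the cost of each cell uniformly over its volume. Fix $x$ and let $s=\eta(x)$. Suppose that the cell of generation $j$ containing $x$ is processed. Write $z=z_j$, and put $r=|t-s|/z$ for its proposal $t$. By Lemma 2, $\mathbb P(r\ge y)\lesssim e^{-\ell_0y}$.

Per unit volume, the proposal has expected cost $\lesssim I(s,z)z^{-\gamma}$. A confirmation is attempted only if $w(t)\ge R(t)\ge z$. Its cost per unit volume is then
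$$\lesssim(1+r)^2I(s,z)\Big(z^{-\gamma}+\frac{Lz}{aw(s)}\Big).$$
If $z>R(s)$, an attempt also requires $r\ge6\rho(s,t)\ge6\log(z/R(s))$. Hence $\mathbb E[(1+r)^2\mathbf 1\{\text{attempt}\}]\lesssim\min(1,R(s)/z)$. The expected cost of this generation, per unit volume, is therefore
$$\lesssim\frac{v(s)+z}{z^{2+\gamma}}+L\,\frac{v(s)+R(s)}{aw(s)\,z}.\tag{11}$$

Now let $z\le\tilde R(s)/24$. If the proposal is within $z$ of $\eta(x_Q)$, then $t\in B(s)$, so $\tilde R(t)\ge6z$ by Lemma 3(b). If the confirmation mean is also within $z$ of $\eta(x_Q)$, the cell closes. By Lemma 2 and (3), the cell fails to close with probability at most $3e^{-\ell_0}\le2^{-3-\gamma}$.

The bound (11) grows by a factor of at most $2^{2+\gamma}$ per generation. The sum over all generations is thus at most a constant times (11) evaluated at $z=\tilde R(s)$. Integrate over $x$ and use (6). ∎

*Proof of Theorem 1.* It remains to bound $\mathbb E[\tau]$. When $\hat p\ge p/2$, we have $c_1a\ge c\epsilon p$, so $H\le H_{c\epsilon}$ and $G\le G_{c\epsilon}$. We may assume that these are finite.

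Step 1 has expected cost $\lesssim\log(1/\delta')/p\le G_{c\epsilon}\log(1/\delta')$. On the event of Proposition 8, Lemmas 3(c), 4 and 5 give
$$\mathsf H(R)\lesssim\mathsf H(\tilde D)\lesssim H,\qquad\mathsf G(R)\lesssim G,\qquad|\Gamma|\lesssim1/\min D\lesssim G .$$
Combine Propositions 7(a), 8 and 9 with Markov's inequality. With probability at least $9/10$, trial $i$ returns a score within $CT_{c\epsilon}(\delta_i)\lesssim i\,T_{c\epsilon}(\delta)$ of its own queries. The trials are independent, so
$$\mathbb E[\tau]\lesssim\sum_{i\ge1}10^{-(i-1)}\,2^i\,i\,T_{c\epsilon}(\delta)\lesssim T_{c\epsilon}(\delta).$$
If $(d,\beta)\ne(1,1)$, then $\gamma>1$, and Lemma 5 gives $G_{c\epsilon}\log G_{c\epsilon}\lesssim H_{c\epsilon}$. ∎

## D Proof of lower bound

Put $a=C_0\epsilon p$ and $D=D_a$. Assume for now that $\nu(\{1\})<a$, and use the notation of Lemma 4. We choose $C_0$ large and then $\epsilon_0$ small.

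We use the chain rule for sequential experiments (see Kaufmann, Cappé and Garivier, 2016). When $\mathbb E_{\eta_0}[\tau]<\infty$, the relative entropy between the laws of the stopped data under $\eta_0$ and $\eta_1$ is $\mathbb E_{\eta_0}\sum_{n\le\tau}\mathrm{kl}(\eta_0(x_n),\eta_1(x_n))$.

**Step 1: constructing the set of problems.** Fix $k$ and let $h=D_k/64$. By Lemma 4(b), some $u\in[t_k\pm D_k]\cap[0,1]$ has $\nu([u,u+h])\gtrsim m_k$.

Choose a maximal family of points $x_i^+$ in $\{u\le\eta\le u+h\}$ with $\|x_i^+-x_{i'}^+\|^\beta>16h$. It has $n_k\gtrsim m_kh^{-\gamma}\gtrsim N_k$ members. Give each a partner $x_i^-\in[0,1]^d$ with $\|x_i^+-x_i^-\|^\beta=h$. To *activate* pair $i$ with sign $\sigma_i\in\{+,-\}$, replace $\eta$ by
$$\min\{\eta,\ u-2h+\|\cdot-x_i^{-\sigma_i}\|^\beta\}\quad\text{if }u\ge\tfrac12,\qquad\max\{\eta,\ u+3h-\|\cdot-x_i^{\sigma_i}\|^\beta\}\quad\text{if }u<\tfrac12 .$$
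Since $\eta\in\mathcal B_{1/2}$, this changes $\eta$ only on $V_i=\{x:\|x-x_i^+\|^\beta\le8h\}$, and by at most $7h$. On $V_i$, both the old and the new values lie in $[t_k\pm2D_k]$. The sets $V_i$ are therefore disjoint, within and across bands.

Assign to each pair of each band a value $\sigma_i\in\{0,+,-\}$, where $0$ means inactive. Let $\eta_\sigma$ be the resulting posterior, and let $\mathcal N$ be the set of all $\eta_\sigma$. Each is obtained from $\eta$ by taking minima, and then maxima, with functions of Hölder constant $1$. So $\mathcal N\subset\mathcal B$. By construction and Lemma 4(a),
$$|\eta_\sigma-\eta|\le D(\eta)/4,\qquad1-\eta_\sigma\ge(1-\eta)/2,\qquad\eta_\sigma\ge\eta/2.\tag{12}$$
At most one band has $t_k<4D_k$, and it increases $p$ by $\lesssim D_km_k\lesssim a$. On the other bands $\eta_\sigma\le2\eta$. Thus $p/2\le\int\eta_\sigma\le3p$ for $\epsilon_0$ small.

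On $V_i$ we also have
$$\mathrm{kl}(\eta,\eta_\sigma)\le(\eta-\eta_\sigma)^2/v(\eta_\sigma)\lesssim1/I_k.\tag{13}$$
Indeed, if $u\ge1/2$, then $\eta_\sigma\ge0.4$ and $1-\eta_\sigma\ge\max(\eta-\eta_\sigma,\,1-t_k-2D_k)$. The case $u<1/2$ is symmetric.

**Step 2: a good ranking recovers most signs.** Choose a cube $Q_i^\pm\subset[0,1]^d$ of side $(h/4)^{1/\beta}$ containing $x_i^\pm$. Put $l=u-7h/4$ if $u\ge1/2$, and $l=u+9h/4$ otherwise. For every active pair in band $k$,
$$\eta_\sigma\le l\ \text{ on }Q_i^{-\sigma_i},\qquad l+h/2\le\eta_\sigma<1\ \text{ on }Q_i^{\sigma_i}.$$

Given a score $S$, draw independent uniform points from $Q_i^+$ and $Q_i^-$. Set $\hat\sigma_i=+$ if $S$ ranks the first above the second with probability at least $1/2$, breaking ties by independent uniform variables. Otherwise set $\hat\sigma_i=-$.

Suppose that pair $i$ is active and $\hat\sigma_i\ne\sigma_i$. Let $\varphi_{\rm hi}$ and $\varphi_{\rm lo}$ be the averages of a cut over its high and low cubes. Then $\varphi_{\rm hi}(1-\varphi_{\rm lo})\le1/2$, so $(1-\varphi_{\rm hi})+\varphi_{\rm lo}\ge1/2$.

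Now suppose that at least $n_k/100$ active pairs of band $k$ are decoded wrongly. Take a cut that selects exactly half the volume of their cubes. The selected low volume then equals the unselected high volume, and each is $\gtrsim n_kh^\gamma\gtrsim m_k$. By (2),
$$d_\infty(S,\eta_\sigma)\gtrsim\frac{m_kh}{p\,w(t_k)}\gtrsim C_0\epsilon .$$
The implicit constants do not depend on $C_0$. We fix $C_0$ so that this regret exceeds $\epsilon$.

**Step 3: proof of (i).** We may assume $\mathbb E_\eta[\tau]<\infty$. Let $\hat\xi_k$ be the majority sign among the $\hat\sigma_i$ of band $k$. Let $\tau_k$ be the number of queries in the sets $V_i$ of that band.

Some sign $\xi$ has $\mathbb P_\eta(\hat\xi_k\ne\xi)\ge1/2$. If all pairs of band $k$ are activated with sign $\xi$, this event has probability at most $\delta$ by Step 2. The chain rule and (13) give
$$\mathbb E_\eta[\tau_k]\gtrsim I_k\,\mathrm{kl}(1/2,\delta)\gtrsim I_k\log(1/\delta).$$
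Summing over $k$ proves (i).

If instead $\nu(\{1\})\ge a$, run the same construction with a single band, taking $t_1=u=1$, $m_1=a$ and $D_1=w(t_1)=z$ for an arbitrarily small $z$. This gives $\mathbb E_\eta[\tau]\gtrsim1/z$. Hence $\mathbb E_\eta[\tau]=\infty$, and the theorem holds with $\mathcal N=\{\eta\}$.

**Step 4: the term $H$.** This step is a version of Assouad's argument. Let $\bar\tau=\max_\sigma\mathbb E_\sigma[\tau]$, which we may assume finite. Draw $\sigma$ uniformly. Write $\sigma^{i,\xi}$ for $\sigma$ with coordinate $i$ set to $\xi$, and $\tau(V_i)$ for the number of queries in $V_i$. Put
$$e_i=\mathbb P_{\sigma^{i,+}}(\hat\sigma_i=-)+\mathbb P_{\sigma^{i,-}}(\hat\sigma_i=+).$$
By Step 2, the average of $e_i$ over $\sigma$ and over the pairs of band $k$ is at most $3(1/100+\delta)<1/2$. Pinsker's inequality and (13) give
$$e_i\ge1-C\sqrt{\mathbb E_{\sigma^{i,0}}[\tau(V_i)]/I_k}.$$
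By Jensen's inequality, the average of $\mathbb E_{\sigma^{i,0}}[\tau(V_i)]$ is $\gtrsim I_k$. Since $\sigma_i=0$ with probability $1/3$, we get $\bar\tau\gtrsim\sum_kn_kI_k\gtrsim H$.

**Step 5: the term $G\log G$.** Now give all pairs of band $k$ a common value $\xi_k$, with the $\xi_k$ independent and uniform on $\{0,+,-\}$. When $\xi_k\ne0$, let $F_k(\xi)$ be the event that $k$ is the only active band whose majority sign is wrong. For fixed $\xi$, these events are disjoint and have total $\mathbb P_\xi$-probability at most $\delta$.

Let $\bar e_k$ be the average over $\xi$ of
$$\mathbb P_{\xi^{k,+}}\big(F_k(\xi^{k,+})\big)+\mathbb P_{\xi^{k,-}}\big(F_k(\xi^{k,-})\big).$$
Then $\sum_k\bar e_k\le3\delta\le1$. The union of the two events in this display is the event that all other active bands are decoded correctly. Under $\xi^{k,0}$, one of the two therefore has probability at least $1/3$.

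Use $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$, together with (13) and Jensen's inequality. The average of $\mathbb E_{\xi^{k,0}}[\tau_k]$ is at least $cI_k\{\frac13\log(1/\bar e_k)-\log2\}$. Put $\Sigma=\sum_kI_k\asymp G$. Gibbs' inequality, combined with the bound $\bar\tau\gtrsim\Sigma$ from Step 3, gives
$$\bar\tau\gtrsim\sum_kI_k\log(\Sigma/I_k).$$

If $\Sigma\le H^{0.9}$, then $G\log G\lesssim H$ and Step 4 suffices. Otherwise Lemma 5 gives $1/a\lesssim\Sigma^{3/4}$. For each $k$, there are then two cases.

- If $I_k\le\Sigma^{0.9}$, then $\log(\Sigma/I_k)\ge0.1\log\Sigma$.
- If $I_k>\Sigma^{0.9}$, then $N_k\ge aI_k/2\gtrsim\Sigma^{0.15}\gtrsim\log\Sigma$.

Hence $\bar\tau\gtrsim\sum_kI_k\{N_k+\log(\Sigma/I_k)\}\gtrsim\Sigma\log\Sigma$. With Steps 3 and 4, this proves the lower bound in (ii).

**Step 6: the upper bound on $\mathcal N$.** Let $b=c\epsilon p/2$, with $c$ as in Theorem 1. Then $b/a\le1$ is a constant. Fix $\eta'\in\mathcal N$, with level law $\nu'$ and gap function $D'_b$. Since $\int\eta'\ge p/2$, it suffices to bound the complexities of $\eta'$ at parameter $b$ by those of $\eta$. We may assume the latter are finite. By (12), $D'_b(1)\ge D_b(1)/2>0$.

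Fix $x$, and put $t=\eta(x)$, $t'=\eta'(x)$ and $z=D'_b(t')$. We claim that
$$z\gtrsim\frac{\max(1-t',z)\,D(t)}{\max(1-t,D(t))}.\tag{14}$$
If $z>D(t)/16$, this follows directly from (12). Otherwise, (12) and the Lipschitz property of $D$ give
$$\nu'([t'\pm z])\le\nu([t\pm3D(t)/4])\le\frac{4a\max(1-t,D(t))}{3D(t)},$$
and the admissibility of $z$ gives (14).

Next, $D_b(t)\le D_b(1)+1-t\le2(D'_b(1)+1-t')\le6\max(1-t',z)$, and $1-t\le2(1-t')$. Inserting these in (14), and using $D\ge D_b$, gives $z\gtrsim D_b(t)$. Inequality (14) also gives $(1-t')/z\lesssim1+(1-t)/D_b(t)$.

Finally, $t'/z\lesssim1+t/D_b(t)$. For $t\ge1/2$ this holds because $t'\le2t$. For $t<1/2$ it holds because (14) gives $z\gtrsim D(t)$, while $t'\le t+D(t)/4$.

The integrands defining $H$ and $G$ for $\eta'$ are thus at most constants times those for $\eta$. Theorem 1 completes the proof. ∎

## E Proof of the exact constant

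Fix $\kappa\in(0,1)$. In this appendix, constants may depend on $\eta$, on $\kappa$ and on the approximations to $f$ chosen below. The $o(1)$ terms refer to $\epsilon\to0$ and are uniform in the level $u$.

### E.1 Lower bound

Choose a finite union $F\subset(0,1)$ of disjoint closed intervals. Choose a function $\underline f>0$ that is constant on each of them, with the constant bounding $f$ from below on a neighbourhood of the interval. For $u\in F$, put
$$A=A(u)=2\sqrt{(1+\kappa)\epsilon p(1-u)/\underline f(u)}.$$

Partition $[0,1]^d$ into cubes of side $b\asymp\epsilon^\theta$, where $1/2<\theta<1/(2\beta)$. Retain the cubes $Q$ with $|\eta(x_Q)-u|\le A/2$. Since $\eta$ is Lipschitz and $b=o(A)$, their total volume is at least $(1-o(1))\underline f(u)A$.

Let $b'=b/\log(1/\epsilon)$ and $\chi_Q(x)=\min\{1,\mathrm{dist}(x,\mathbb R^d\setminus Q)/b'\}$. For signs $\sigma_Q=\pm1$, define
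$$\eta_\sigma=\eta+\sum_{Q\text{ retained}}\big(u+\sigma_QA/2-\eta(x_Q)\big)\chi_Q .$$
The perturbation has Hölder constant $O(Ab'^{-\beta})=o(1)$. So $\eta_\sigma\in\mathcal B$ for small $\epsilon$, and $\int\eta_\sigma=p+o(1)$. The plateaus $\{\chi_Q=1\}$ have total volume $M\ge(1-o(1))\underline f(u)A$. On them, $\eta_\sigma=u+\sigma_QA/2+o(A)$.

Fix a transcript with queries $x_1,\dots,x_\tau$ and output $S$. Take a cut of $S$ selecting half the plateau volume, and draw $\sigma$ uniformly. The selected low volume and the unselected high volume each have mean $M/4$ and variance at most $Mb^d=o(M^2)$. By Chebyshev's inequality and (2), with probability $1-o(1)$,
$$d_\infty(S,\eta_\sigma)\ge(1-o(1))\frac{\underline f(u)A^2}{4p(1-u)}>\epsilon .$$

At a point where $\eta=s$, the mean of $\mathrm{kl}(\eta,\eta_\sigma)$ over $\sigma$ is at most
$$k_u(s)=(1+o(1))\,\frac{(s-u)^2+A^2/4}{2v(u)}\ \mathbf 1\{|s-u|\le(\tfrac12+o(1))A\}.$$
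By Markov's inequality, with probability at least $\kappa/(1+\kappa)$,
$$\sum_{n\le\tau}\mathrm{kl}(\eta(x_n),\eta_\sigma(x_n))\le(1+\kappa)\sum_{n\le\tau}k_u(\eta(x_n)).$$
For small $\epsilon$, every transcript therefore admits a sign vector that satisfies this inequality and has $d_\infty(S,\eta_\sigma)>\epsilon$. Let $\hat\sigma$ be the first such vector.

Assume $\mathbb E_\eta[\tau]<\infty$, and let $Z_\sigma$ be the stopped log-likelihood ratio of $\eta$ against $\eta_\sigma$. By the PAC property,
$$\mathbb E_\eta\, e^{-Z_{\hat\sigma}}\le\sum_\sigma\mathbb P_{\eta_\sigma}(\tau<\infty,\ \hat\sigma=\sigma)\le2^{b^{-d}}\delta .$$
Each $Z_\sigma$ differs from its sum of divergences by a stopped martingale with bounded increments, whose $L^1$ norm is $O(\sqrt{\mathbb E_\eta\tau})$. There are finitely many $\sigma$, so Jensen's inequality gives
$$(1+\kappa)\,\mathbb E_\eta\sum_{n\le\tau}k_u(\eta(x_n))\ge\log(1/\delta)-C_\epsilon\big(1+\sqrt{\mathbb E_\eta\tau}\big),$$
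where $C_\epsilon$ does not depend on $u$ or $\delta$.

Multiply by $6v(u)/A(u)^3$ and integrate over $u\in F$. Since $\int_{-A/2}^{A/2}(y^2+A^2/4)\,dy=A^3/3$, we have $\int_F6v(u)A(u)^{-3}k_u(s)\,du\le1+o(1)$ uniformly in $s$. Therefore
$$(1+\kappa+o(1))\liminf_{\delta\to0}\frac{\mathbb E_\eta\tau}{\log(1/\delta)}\ge\int_F\frac{6v}{A^3}\,du=\frac3{4((1+\kappa)\epsilon p)^{3/2}}\int_F\frac{u\,\underline f(u)^{3/2}}{\sqrt{1-u}}\,du .$$
Let $\epsilon\to0$. Then let $\kappa\to0$, and let $\underline f$ approach $f$ through lower Riemann sums.

### E.2 Upper bound

**The policy.** Fix $\epsilon$. A *certificate* is a finite list of rational points $x_i$, open rational intervals $J_i$ and positive rational weights $n_i$, for which some score $S$ satisfies
$$\eta'\in\mathcal B,\ \ d_\infty(S,\eta')>\epsilon\quad\Longrightarrow\quad\sum_in_i\inf_{t\in J_i}\mathrm{kl}(t,\eta'(x_i))\ge1.\tag{15}$$
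Its *price* is $\sum_in_i$. It *fits* $\eta$ if $\eta(x_i)\in J_i$ for all $i$. Enumerate the certificates, and fix one score for each.

Let $L=\log(2/\delta)$. Keep the longest initial segment of the enumeration with at most $L^{1/4}$ points in total and total price at most $L$. The policy proceeds as follows.

1. Query each of these points $\lceil\sqrt L\rceil$ times.
2. Select the cheapest certificate whose empirical means all lie in their intervals with margin $2L^{-1/8}$.
3. Draw $\lceil n_iL+\sqrt L\rceil$ fresh labels at each of its points. Return its score if every new mean lies in its interval.
4. If this fails, or if no certificate was selected, run `band-rank` with confidence parameter $\delta/2$.

By (15), independence and Chernoff's bound, a score of regret above $\epsilon$ is accepted in item 3 with probability at most $e^{-L}=\delta/2$. So the policy is PAC$(\epsilon,\delta)$.

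Suppose that some certificate fits $\eta$. By Hoeffding's inequality, all empirical means have error below $L^{-1/8}$, except with probability $O(L^{1/4}e^{-2L^{1/4}})$. On the good event and for small $\delta$, the policy selects and accepts a certificate of no greater price. On the bad event its conditional expected cost is $O(L^2)$, by Theorem 1. Hence $\limsup_{\delta\to0}\mathbb E_\eta[\tau]/\log(1/\delta)$ is at most the price of any fitting certificate. It remains to construct a cheap one.

**A randomised ranking.** Let $U\subset(0,1)$ be a compact interval containing the range of $\eta$ in its interior. Let $\bar f\ge f$ be continuous and positive. On $U$, define
$$A(t)=2\sqrt{\frac{(1-\kappa)\epsilon p(1-t)}{\bar f(t)}},\qquad n(t)=\frac{6v(t)}{\bar f(t)A(t)^3}.$$
Let $\varphi_u$ be $\frac12+(\eta-u)/A(\eta)$, clipped to $[0,1]$. This is the probability that $\eta$ exceeds $u$ after the addition of centred uniform noise of width $A(\eta)$.

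Put $k=\min(\mathrm{kl},2)$. This function is uniformly continuous on $U\times[0,1]$, and $k(s,s')\ge2(s-s')^2$. Consider any $\eta'\in\mathcal B$ with
$$\int n(\eta)\,k(\eta,\eta')\,dx\le1,\tag{16}$$
and set $h=\eta'-\eta$. Then $\int h^2=O(\epsilon^{3/2})$, so $\int\eta'=p+o(1)$. Let $\Lambda'_u$ be the loss of Lemma 1 under $\eta'$. We bound $\Lambda'_u(\varphi_u)$ for $u\in U$.

Write $y=\eta-u$ and $A=A(\eta)$. Maximising a quadratic in $h$ shows that
$$(y+h)_+(1-\varphi_u)+(-y-h)_+\varphi_u\le\frac{h^2}{2A}+\Big(\frac A8-\frac{y^2}{2A}\Big)_+.\tag{17}$$
The left side is also at most $|h|+A$. So the points with $|h|\ge\epsilon^{1/4}$ contribute $O(\epsilon^{-1/4}\int h^2)=o(\epsilon)$ to the loss.

At the other points, the left side of (17) vanishes unless $|y|\le\epsilon^{1/4}+A$. Where it does not vanish, a Taylor expansion of $\mathrm{kl}$ gives
$$\frac{h^2}{2A}=(1+o(1))\,\frac{\bar f(u)A(u)^2}6\,n(\eta)\,k(\eta,\eta').$$
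The last term of (17) integrates to at most $(1+o(1))\bar f(u)A(u)^2/12$. Using (16), we obtain
$$\Lambda'_u(\varphi_u)\le(1+o(1))\frac{\bar f(u)A(u)^2}4=(1-\kappa+o(1))\,\epsilon p(1-u).\tag{18}$$

**A fitting certificate.** Fix a small $\epsilon$. On a grid of mesh $b$, define, for $x$ in the cell $Q$,
$$S(x)=\eta(x_Q)+A(\eta(x_Q))\,(x-x_Q)_1/b .$$
This score takes values in $U$, and its level sets have measure zero. The average of $\mathbf 1\{S>u\}$ over $Q$ is $\varphi_u(x_Q)$. Since $\mathcal B$ is equicontinuous, $\Lambda'_u(\mathbf 1\{S>u\})-\Lambda'_u(\varphi_u)\to0$ as $b\to0$, uniformly in $u$ and $\eta'$. For $b$ small, (1) and (18) thus give $d_\infty(S,\eta')\le\epsilon$ for every $\eta'$ satisfying (16).

Every $\eta'$ with larger regret therefore violates (16). Take $b$ smaller if necessary, and choose short rational intervals $J_Q\ni\eta(x_Q)$. By uniform continuity, every such $\eta'$ satisfies
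$$\sum_Q\lambda(Q)\,n(\eta(x_Q))\inf_{t\in J_Q}k(t,\eta'(x_Q))\ge1-\kappa .$$
Rational weights just above $\lambda(Q)n(\eta(x_Q))/(1-\kappa)$ now give a fitting certificate. For $b$ small, its price is at most
$$\frac{1+\kappa}{1-\kappa}\int n\,d\nu\le\frac{1+\kappa}{(1-\kappa)^{5/2}}\cdot\frac3{4(\epsilon p)^{3/2}}\int_U\frac{t\,\bar f(t)^{3/2}}{\sqrt{1-t}}\,dt .$$
Let $\epsilon\to0$. Then let $\kappa\to0$, and let $\bar f$ approach $f$ from above, which is possible because $f$ is Riemann integrable. This proves Theorem 3. ∎
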